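# A Logarithmic Symmetrized KL Bound and a Uniformly Tight Capacity Bound for Ligand Receptors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Binomial channel of a ligand receptor with environment noise and with peak and average concentration constraints. Aminian et al. bounded its mutual information $I$ by the symmetrized Kullback–Leibler (KL) divergence $\mathcal U$, and deduced a capacity bound. We improve both steps. First, we prove $I\le d\,\Phi(\mathcal U/d)\le\frac d2\log(1+e\,\mathcal U/d)$ for every input of every $d$-dimensional exponential-family channel. The explicit function $\Phi$ is the smallest one valid in all dimensions. For Binomial channels, where $d=1$, it is optimal to within half a nat. Second, for a continuous, nondecreasing, concave binding function, we give an upper bound on the capacity $C$ that never exceeds the earlier one and is always within two bits of $C$. Its additive error is $O(e^{-C})$, and its relative error tends to zero as $C\to0$. These guarantees are uniform in the number of receptors, the noise, both constraints and the binding function.

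## I. Introduction

In diffusion-based molecular communication, a bacterial receiver senses a concentration through receptors that bind molecules at random. In the steady state, the number of bound receptors is binomial [4]. This gives the Binomial channel, whose success probability is raised by environment noise and limited by the concentration that the transmitter can produce.

With $n$ receptors and no noise or constraints, the capacity is $\frac12\log\frac{\pi n}{2e}+o(1)$ [5]. Numerical methods appear in [6], and bounds for finite $n$ in [7]–[9]. The bounds of [8], [9] are asymptotically exact, but concern the unconstrained channel. For the related Poisson channel, high-power results are given in [10], [12], and low-power results in [11].

For the noisy, constrained channel, the closest result is Theorem 1 of Aminian, Mirmohseni, Nasiri Kenari and Fekri [1], also given in [2]. Following [3], it bounds $I(X;Y)$ by the symmetrized KL divergence, and then bounds this divergence under the constraints. The result grows linearly in $n$, and it is infinite when the binding probability can vanish. Numerical evidence in [1], [2] suggests that it is useful at low capacity, but no guarantee is proved there.

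The contributions of this paper are the following.

- We replace $I\le\mathcal U$ by a logarithmic inequality, valid for all exponential-family channels. We show that it is exact in the limit of large dimension (Theorem 1).
- For continuous, nondecreasing, concave binding functions, we give a capacity bound that is within two bits for all parameters. It is asymptotically exact at both high and low capacity, uniformly in all parameters (Theorem 2).
- We prove the lower bounds needed for these guarantees (Lemmas 1 and 2). We also apply Theorem 1 to multi-type signalling with blocking.

Theorem 1 is related to information-constrained optimal transport. Zou, Chen, Özgür and Wang [13] proved that the Gaussian law is extremal, for a given covariance, among couplings of a law with itself. Here the two marginals are unrelated, and only their cross-covariance is controlled. Our recentering step is modelled on the Santaló point in Blaschke–Santaló inequalities (see [14]). Reducing a covariance by a linear reweighting is an idea from stochastic localization [15].

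Theorem 2 uses several known devices. These are the digamma output weights of Cheraghchi [16], McKellips' treatment of the tails [17], Shtarkov's sum [18], and the Jeffreys input [5], [10]. Its low-capacity part is in the spirit of Verdú's capacity per unit cost [19].

Logarithms are natural. Section II gives the model. Sections III and IV contain the upper and lower bounds. Section V treats several molecule types, and Section VI gives numerical values. The proofs are in the appendices.

## II. System Model

Let $n\ge1$ be the total number of receptors of a colony (written $nN$ in [1]). The input concentration satisfies
$$0\le X\le A,\qquad \mathbb E X\le\alpha,\qquad 0<\alpha\le A<\infty .$$
Given $X=x$, the output has the law $W_{p(x)}$, where
$$W_p(y)=\binom ny p^y(1-p)^{n-y},\qquad p(x)=f(x+A_{ne}).$$
Here $A_{ne}\ge0$ is the environment noise. The binding function $f:[0,\infty)\to[0,1]$ is continuous, nondecreasing and concave. The ligand receptor has $f(x)=x/(x+K_d)$ for a constant $K_d>0$. We put $p_0=p(0)$ and $p_1=p(A)$, and assume $p_0<p_1$, since otherwise the capacity is zero.

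We write $h$ for the binary entropy and $\mathsf h$ for differential entropy. For numbers $p,q$, the binary divergence is $D(p\|q)$. We write $Y_1$ for the state of one receptor.

### A. Capacity analysis

The capacity $C$ is the supremum of $I(X;Y)$ under the two constraints. For $\gamma\ge0$, let
$$F(\gamma)=\sup_{0\le X\le A}\{I(X;Y)-\gamma\,\mathbb EX\}\ge0 .$$
The capacity is concave and nondecreasing in $\alpha$. Hence there is $\gamma^*\ge0$ with
$$C=\min_{\gamma\ge0}\{\gamma\alpha+F(\gamma)\}=\gamma^*\alpha+F(\gamma^*).\tag{1}$$

The symmetrized KL divergence is
$$\mathcal U=D(P_{XY}\|P_XP_Y)+D(P_XP_Y\|P_{XY}).$$
If $P=p(X)$ lies in $(0,1)$, then $\mathcal U=n\,\mathsf{Cov}(P,\log\frac P{1-P})$ [1]. For $0<p_0<p_1<1$, the capacity bound of [1] reads
$$C\le\mathcal U_0=n\,\frac{\tilde p\,(p_1-\tilde p)}{p_1}\,\Theta,\qquad \tilde p=\min\Big\{p(\alpha),\frac{p_1}2\Big\},\qquad \Theta=\log\frac{p_1(1-p_0)}{p_0(1-p_1)}.$$

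## III. Capacity Upper Bounds

### A. A logarithmic KL bound

A channel is a *$d$-dimensional exponential family* if, with respect to some σ-finite measure, it has densities
$$W(y|x)=\exp\big(\langle\theta(x),T(y)\rangle-\psi(x)\big),\qquad \theta(x),T(y)\in\mathbb R^d .$$
The Binomial channel with $0<p(x)<1$ is an example with $d=1$. For $u\ge0$, define
$$\Phi(u)=\min_{0\le\rho<1}\Big\{(1-\rho)u-\tfrac12\log(1-\rho^2)\Big\}.$$
The minimum is attained at $\rho=2u/(1+\sqrt{1+4u^2})$, and $\Phi(u)<u$ for $u>0$. The next two results are proved in Appendix A.

**Theorem 1.**

(a) *For every $d$-dimensional exponential-family channel and every input with $\mathcal U<\infty$,*
$$I(X;Y)\le d\,\Phi(\mathcal U/d)\le\frac d2\log\Big(1+\frac{e\,\mathcal U}d\Big).$$

(b) *Fix $u>0$. Let $I_d$ be the supremum of $I(X;Y)$ over all such channels and inputs with $\mathcal U\le du$. Then $I_d/d\to\Phi(u)$ as $d\to\infty$.*

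(c) *Over all Binomial channels and inputs with $\mathcal U\le u$, the supremum of $I(X;Y)$ is at least $\frac12\log(1+u)\ge\Phi(u)-\frac12$.*

**Corollary 1.** *Let $0<p_0<p_1<1$, and put*
$$\mathcal U^*=n\,\frac{(\bar p-p_0)(p_1-\bar p)}{p_1-p_0}\,\Theta,\qquad \bar p=\min\Big\{p(\alpha),\frac{p_0+p_1}2\Big\}.$$
*Every admissible input has $\mathcal U\le\mathcal U^*<\mathcal U_0$. Consequently $C\le\Phi(\mathcal U^*)\le\frac12\log(1+e\,\mathcal U^*)$.*

As $\alpha\to0$ with the other parameters fixed, $\mathcal U^*\to0$ while $\mathcal U_0$ has a positive limit. Thus $\mathcal U_0/C$ is unbounded even at low capacity.

### B. A uniformly tight bound

We split the inputs at a threshold $t$. Concentrations above $t$ are measured by their Fisher length. For $\gamma\ge0$ and $0\le t\le A$, let
$$s(x)=2\sqrt n\big(\arcsin\sqrt{p(x)}-\arcsin\sqrt{p_0}\big),\qquad \Lambda(\gamma,t)=\int_t^Ae^{-\gamma x}\,ds(x),$$
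$$R(\gamma,t)=\min\Big\{e^{-\gamma t}+\frac{\Lambda(\gamma,t)}2,\ \ \frac72e^{-\gamma t}+\frac{\Lambda(\gamma,t)}{\sqrt{2\pi e}}\Big\}.$$

Concentrations below $t$ are measured through one receptor. For $t>0$, let
$$G(\gamma,t)=nD\Big(p_0\,\Big\|\max\Big\{p_0,\frac1{1+e^{\kappa}}\Big\}\Big),\qquad \kappa=\inf_{0<x\le t}\frac{h(p(x))-h(p_0)+\gamma x/n}{p(x)-p_0}.$$

The bound is
$$\Psi=\inf_{\gamma\ge0}\Big\{\gamma\alpha+\log\min\Big[R(\gamma,0),\ e^{G(\gamma,A)},\ \inf_{0<t<A}\big(e^{G(\gamma,t)}+R(\gamma,t)\big)\Big]\Big\}.\tag{2}$$
Each choice of $\gamma$ and $t$ gives a valid bound. Evaluating it takes one scalar minimization and one scalar integral, whatever the value of $n$. The following theorem is proved in Appendix B.

**Theorem 2.** *For every channel of Section II, the following hold.*

(a) *$C\le\Psi$. If $0<p_0<p_1<1$, then also $\Psi\le\mathcal U^*<\mathcal U_0$.*

(b) *$\Psi-C\le\min\{\log4,\ 676\,e^{-C}\}$.*

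(c) *There is an absolute constant $c_0$ such that, whenever $C\le1/2$,*
$$\Psi\le\Big(1+\frac{c_0}{(\log(1/C))^{1/4}}\Big)C .$$

*In particular, $\Psi/C$ is bounded by an absolute constant.*

No constant here depends on $n$, $A$, $\alpha$, $A_{ne}$ or $f$, and zero noise is allowed. We have not optimized the constants or the exponent $1/4$.

## IV. Capacity Lower Bounds

The two lemmas below are proved in Appendix C. The first is used to control the error at high capacity.

**Lemma 1.** *Let $\gamma\ge0$ and $\Lambda=\Lambda(\gamma,0)$. The input with law $e^{-\gamma x}ds(x)/\Lambda$ satisfies*
$$e^{I(X;Y)-\gamma\mathbb EX}\ge\frac{\Lambda-\pi/\sqrt3}{\sqrt{2\pi e}} .$$

For the second, let $I(\varepsilon,x)$ be the mutual information of the on–off input that equals $x$ with probability $\varepsilon$ and $0$ otherwise. Its one-receptor counterpart is $J(\varepsilon,p(x))$, where
$$J(\varepsilon,p)=h\big(p_0+\varepsilon(p-p_0)\big)-(1-\varepsilon)h(p_0)-\varepsilon h(p).$$

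**Lemma 2.** *If $\tau$ is the total variation distance between $W_{p(x)}$ and $W_{p_0}$, then $I(\varepsilon,x)\ge(1-\tau)\,nJ(\varepsilon,p(x))$.*

For the unconstrained channel, Lemma 1 and Lemma 4 of Appendix B give
$$\sqrt{\frac{\pi n}{2e}}-\frac12\le e^{C}\le\sqrt{\frac{\pi n}{2e}}+2\qquad\text{for all }n\ge1 .$$
The resulting gap in $C$ is $O(n^{-1/2})$. The remainder in the asymptotically exact upper bound of [9, Theorem 3] is at least of order $1/\log n$.

## V. Type Scenario and Blocking

In the type scenario of [1], the receptors form $m$ colonies of size $n/m$. Without blocking, the capacity is $m$ times that of one colony, and Theorem 2 applies to each colony.

With blocking, the binding probability $P_i$ of colony $i$ depends on all $m$ concentrations. The outputs remain conditionally independent binomials. If all $P_i$ lie in $(0,1)$, the channel is an $m$-dimensional exponential family. Theorem 1 then gives, for every joint input law,
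$$I(X_1,\dots,X_m;Y)\le\frac m2\log\Big(1+\frac{e\,n}{m^2}\sum_{i=1}^m\mathsf{Cov}\Big(P_i,\log\frac{P_i}{1-P_i}\Big)\Big).$$
We do not claim the guarantees of Theorem 2 for the blocking model.

## VI. Numerical Comparison

We take $K_d=250$, $A=80$ and $\alpha=40$, as in [1]. The values below are in nats. The last column uses $\gamma=0$ in (2).

| $n$ | $A_{ne}$ | $\mathcal U_0$ of [1] | $\Phi(\mathcal U^*)$ is at most | $\Psi$ is at most |
|---|---|---|---|---|
| 80 | 5 | 14.38 | 1.81 | 1.50 |
| 80000 | 5 | $1.44\times10^4$ | 5.25 | 4.04 |
| 80 | 1000 | 1.25 | 0.019 | 0.0094 |

In the second row $s$ is concave, so the input of Lemma 1 with $\gamma=0$ is admissible. It gives $C\ge3.96$.

## VII. Conclusion

For exponential-family channels, the symmetrized KL divergence bounds mutual information logarithmically, as a signal-to-noise ratio does. For the ligand receptor, the bound (2) determines the capacity to within two bits, with uniformly vanishing error at high capacity and uniformly vanishing relative error at low capacity. The best function $\Phi$ in a fixed dimension remains open.

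## Appendix A: Proof of Theorem 1 and Corollary 1

For $z=(u,v)\in\mathbb R^d\times\mathbb R^d$, put $B(z)=|u|^2-|v|^2$. A *configuration* consists of probability weights $w_i$, points $z_i=(u_i,v_i)$ and real numbers $\varphi_i$, for finitely many $i$. Let $(Z,\varphi)$ and $(Z',\varphi')$ be independent draws from it, and set
$$S=\mathbb E\exp\frac{\varphi+\varphi'-B(Z-Z')}2 .$$
The variance of a vector means the trace of its covariance. Thus $\frac12\mathbb EB(Z-Z')=\operatorname{Var}u-\operatorname{Var}v$.

**Lemma 3.** *For every configuration and every $0\le\rho<1$,*
$$\mathbb E\varphi-\log S\le(1-\rho)(\operatorname{Var}u-\operatorname{Var}v)-\frac d2\log(1-\rho^2).$$

*Proof.* The case $\rho=0$ is Jensen's inequality. Otherwise fix $b=1-\rho$ and an integer $k$. For $b<a\le1$, let
$$M_a=\mathbb E\varphi-\log S-a\operatorname{Var}u+b\operatorname{Var}v .$$
Let $m(a)$ be the supremum of $M_a$ over configurations with at most $k$ atoms.

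*Step 1: the supremum is attained.* Put $q(z)=a|u|^2-b|v|^2$. For a centered law with at most $k$ atoms, define
$$\mathcal K=\mathbb E\exp\frac{q(Z)+q(Z')-B(Z-Z')}2 .$$
With $\varphi=q(Z)$, such a law has $M_a=-\log\mathcal K$. We show that every configuration satisfies $M_a\le-\log\mathcal K$ for some such law.

For $c=(c_u,c_v)$, let $\Gamma(c)=\mathbb E\exp\frac12(\varphi-q(Z-c))$. In $c_v$, this function is coercive with positive definite Hessian. Hence $\min_{c_v}\Gamma$ is a smooth positive function of $c_u$. It tends to zero at infinity, because $\Gamma(c_u,0)$ does. Its maximum gives a critical point $c^*$ of $\Gamma$. By Jensen's inequality,
$$2\log\Gamma(c^*)\ge2\log\min_{c_v}\Gamma(\mathbb Eu,c_v)\ge\mathbb E\varphi-a\operatorname{Var}u+b\operatorname{Var}v .$$
Give the points $z_i-c^*$ the weights $w_i\exp\frac12(\varphi_i-q(z_i-c^*))/\Gamma(c^*)$. This law is centered, since $\nabla\Gamma(c^*)=0$. It satisfies $S=\Gamma(c^*)^2\mathcal K$. Therefore $M_a\le-\log\mathcal K$.

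It remains to show that $\mathcal K$ attains its minimum. Jensen's inequality gives $\log\mathcal K\ge\mathbb Eq(Z)-\mathbb EB(Z)$. The diagonal terms give
$$\log\mathcal K\ge\log\sum_iw_i^2e^{q(z_i)}\ge\mathbb Eq(Z)-\log k .$$
Averaging these two bounds with weights $\frac{a+b}2$ and $1-\frac{a+b}2$ yields
$$\log\mathcal K\ge\frac{a-b}2\,\mathbb E|Z|^2-\log k .$$

So a minimizing sequence has bounded second moments. Along a subsequence, the weights converge, and so do the points with positive limiting weight. The other points contribute $o(1)$ to the mean, by Cauchy–Schwarz. The limiting law is therefore centered. It is a minimizer, since the discarded terms of $\mathcal K$ are nonnegative.

*Step 2: the variance at a maximizer.* Take a maximizer with positive weights, and translate it to be centered. Define the symmetric probability matrix
$$\Pi_{ij}=\frac{w_iw_j}S\exp\frac{\varphi_i+\varphi_j-B(z_i-z_j)}2 .$$
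Put $r=1-a$. Differentiating $M_a$ in $\varphi_i$, $u_i$ and $v_i$ gives
$$\sum_j\Pi_{ij}=w_i,\qquad\sum_j\Pi_{ij}u_j=r\,w_iu_i,\qquad\sum_j\Pi_{ij}v_j=(1-b)w_iv_i .$$
Computing $\sum_{ij}\Pi_{ij}u_iv_j^{\mathsf T}$ in two ways, and using $a\ne b$, shows that $\mathbb E[uv^{\mathsf T}]=0$.

Let $V$ be one coordinate of $u$. Put $\sigma^2=\mathbb EV^2$ and $\lambda=1/(1+r)$. For small $|\varepsilon|$, keep the points and make the replacements
$$w_i\to w_i(1+\varepsilon V_i),\qquad\varphi_i\to\varphi_i+2\log\frac{1+\lambda\varepsilon V_i}{1+\varepsilon V_i}.$$
Then $S$ is multiplied by $1+\varepsilon^2\lambda^2r\sigma^2$. The coefficient of $\varepsilon^2$ is $-(1-\lambda)^2\sigma^2$ in $\mathbb E\varphi$. It is $-|\mathbb E[Vu]|^2\le-\sigma^4$ in $\operatorname{Var}u$, and it is zero in $\operatorname{Var}v$. Maximality forces
$$a\sigma^4\le\big((1-\lambda)^2+r\lambda^2\big)\sigma^2=\frac r{1+r}\,\sigma^2 .$$
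Since $a=1-r$, summing over the coordinates gives $\operatorname{Var}u\le d\,r/(1-r^2)$.

*Step 3: integration.* For $a<a'\le1$, evaluate $M_{a'}$ at a maximizer of $M_a$. Step 2 gives
$$m(a)\le m(a')+(a'-a)\,\frac{d\,(1-a)}{1-(1-a)^2}.$$
Jensen's inequality gives $m(1)\le0$. Summing over finer and finer partitions of $[a,1]$, we obtain
$$m(a)\le-\frac d2\log\big(1-(1-a)^2\big).$$
For a fixed configuration, now let $a\downarrow b$. ∎

**Proof of Theorem 1(a).** Let $\iota(x,y)$ be the information density. Since $\mathcal U<\infty$, it is integrable under both $P_{XY}$ and $P_XP_Y$. Let $(X',Y')$ be an independent copy of $(X,Y)$, and put
$$Z=\tfrac12\big(\theta(X)+T(Y),\ \theta(X)-T(Y)\big).$$
The exponential form of the channel gives
$$B(Z-Z')=\iota(X,Y)+\iota(X',Y')-\iota(X,Y')-\iota(X',Y).$$
Hence $\frac12\mathbb EB(Z-Z')=\mathcal U$. For $\varphi=\min\{\iota(X,Y),c\}$, Cauchy–Schwarz gives
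$$\mathbb E\exp\frac{\varphi+\varphi'-B(Z-Z')}2\le\mathbb E\exp\frac{\iota(X,Y')+\iota(X',Y)}2\le1 .$$

Apply Lemma 3 to $k$ independent samples of $(Z,\varphi)$ with equal weights. The diagonal terms contribute at most $e^c/k$ to $S$. The off-diagonal averages converge almost surely to their means, by the strong law for U-statistics with integrable kernel [20]. Letting $k\to\infty$ and then $c\to\infty$ gives
$$I(X;Y)\le(1-\rho)\,\mathcal U-\frac d2\log(1-\rho^2).$$
Minimizing over $\rho$ proves the first inequality.

For the second, the minimizing $\rho$ in $\Phi(u)$ satisfies $u=\rho/(1-\rho^2)$. So $\Phi(u)\le\frac12\log(1+eu)$ is equivalent to
$$e^{2\rho/(1+\rho)}\le1-\rho^2+e\rho .$$
The left side is concave on $[0,1]$, with endpoint tangents $1+2\rho$ and $e(1+\rho)/2$. The first tangent is at most the right side for $\rho\le\frac12$. The second is at most the right side for $\rho\ge\frac12$. ∎

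**Proof of Theorem 1(b).** Fix $0<u'<u$ and $0<r<\Phi(u')$. Draw $k=\lfloor e^{dr}\rfloor$ independent uniform points $z_i$ on the sphere of radius $\sqrt{du'}$ in $\mathbb R^d$. Use the channel $W(j|i)\propto e^{\langle z_i,z_j\rangle}$ on $\{1,\dots,k\}$, with uniform input.

The cosine $\rho$ of the angle between two of the points has density at most $\sqrt d\,(1-\rho^2)^{(d-3)/2}$. Averaged over the points, the probability that $Y\ne X$ is therefore at most
$$k\,\mathbb Ee^{-du'(1-\rho)}\le2\sqrt d\,k\,e^{-(d-3)\Phi(u')}\to0 .$$
The mean $\bar z$ of the points has $\mathbb E|\bar z|^2=du'/k\to0$. So we can choose the points to make both quantities tend to zero.

Fano's inequality then gives $I(X;Y)\ge(1-o(1))dr$. Also, for large $d$,
$$\mathcal U=\mathbb E\langle z_X-\bar z,z_Y\rangle\le du'+|\bar z|\sqrt{du'}\le du .$$
Let $r\uparrow\Phi(u')$ and $u'\uparrow u$. Part (a) gives the matching upper bound. ∎

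**Proof of Theorem 1(c).** Let $V$ be bounded with $\operatorname{Var}V<u$, and take $P=\frac12+V/(2\sqrt n)$. Then $\mathcal U\to\operatorname{Var}V$ as $n\to\infty$. The pair $(V,(2Y-n)/\sqrt n)$ converges in law to $(V,V+N)$, with $N$ an independent standard Gaussian. Mutual information is lower semicontinuous, so $\liminf I(P;Y)\ge I(V;V+N)$. Now let $V$ approach a Gaussian of variance $u$. ∎

**Proof of Corollary 1.** Let $\mu=\mathbb EP$. Concavity of $f$ gives $\mu\le p(\alpha)$. We have
$$\mathcal U=n\,\mathbb E\big[D(P\|\mu)+D(\mu\|P)\big],$$
and the integrand is convex in $P$. At fixed $\mu$, the expectation is therefore largest when $P\in\{p_0,p_1\}$. This gives
$$\mathcal U\le n\Theta\,\frac{(\mu-p_0)(p_1-\mu)}{p_1-p_0}\le\mathcal U^* .$$
Finally, $(\bar p-p_0)/(p_1-p_0)<\bar p/p_1$, and $\tilde p$ maximizes $r(p_1-r)$ over $r\le p(\alpha)$. Hence $\mathcal U^*<\mathcal U_0$. ∎

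## Appendix B: Proof of Theorem 2

**Lemma 4.** *Let $P\in[a,b]\subseteq[0,1]$ and $Y|P\sim W_P$. Put $\ell=2\sqrt n(\arcsin\sqrt b-\arcsin\sqrt a)$. Then*
$$e^{I(P;Y)}\le\min\Big\{1+\frac\ell2,\ \frac72+\frac\ell{\sqrt{2\pi e}}\Big\}.$$
*For $[a,b]=[0,1]$, the constant $7/2$ can be replaced by $2$.*

*Proof.* Assume $a<b$, and write $\mathbb E_p$ for expectation under $W_p$. We use the duality bound: if weights $Q$ satisfy $\mathbb E_p\log(Q/W_p)\ge0$ for all $p\in[a,b]$, then $e^{I(P;Y)}\le\sum_yQ(y)$.

For the first bound, take
$$Q(y)=\max_{a\le p\le b}W_p(y)\le W_a(y)+\int_a^b(\partial_pW_p(y))^+\,dp .$$
It suffices to note that
$$\sum_y(\partial_pW_p(y))^+=\frac{\mathbb E_p|Y-np|}{2p(1-p)}\le\frac12\sqrt{\frac n{p(1-p)}} .$$

*The digamma weights.* For the second bound, put $\chi(0)=0$ and $\chi(y)=y\sum_{i=y}^{n-1}1/i$. Define
$$Q_0(y)=\binom nye^{-\chi(y)-\chi(n-y)} .$$
Let $H_j$ be the harmonic numbers. For $Y'\sim\mathrm{Bin}(n-1,p)$, we have $\mathbb EH_{Y'}=\sum_{i=1}^{n-1}(1-(1-p)^i)/i$. Hence
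$$\mathbb E_p\chi(Y)=np\,\mathbb E[H_{n-1}-H_{Y'}]=np\sum_{i=1}^{n-1}\frac{(1-p)^i}i .$$
It follows that, for $0<p<1$,
$$\mathbb E_p\log\frac{Q_0}{W_p}=np\sum_{i\ge n}\frac{(1-p)^i}i+n(1-p)\sum_{i\ge n}\frac{p^i}i\ \in\ \big[0,\ (1-p)^n+p^n\big].\tag{3}$$
The left side is zero for $p\in\{0,1\}$, since $Q_0(0)=Q_0(n)=1$.

For $0<y<n$, write $Q_0(y)=W_{y/n}(y)e^{-r(y)}$. Summing the elementary bounds
$$\frac1{2i(i+1)}\le\frac1i-\log\Big(1+\frac1i\Big)\le\frac2{3i(i+1)}$$
gives $\frac12\le r(y)\le\frac23$. Stirling's inequality then gives
$$Q_0(y)\le\frac{\omega(y)}{\sqrt{2\pi e}}\le\frac1{\sqrt{\pi e}},\qquad\omega(y)=\sqrt{\frac n{y(n-y)}} .$$

The function $\omega$ is convex, so $\omega(y)\le\int_{y-1/2}^{y+1/2}\omega$. Also $\int_{na}^{nb}\omega=\ell$. For $[a,b]=[0,1]$, taking $Q=Q_0$ proves the last assertion.

In general, set $Q=Q_0$ on the integers in $(na,nb)$. Bounding the first and last terms separately, their total weight is at most $\ell/\sqrt{2\pi e}+2/\sqrt{\pi e}$.

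*The tails.* Let $k=\lceil nb\rceil\ge1$. If $k\ge n-1$, keep $Q=Q_0$ on $y\ge k$. The weight there is at most $1+1/\sqrt{\pi e}$.

Otherwise, put $\beta=k/n$ and $g=\log(Q_0/W_\beta)$. For $k\le y<n$,
$$g(y+1)-g(y)\ge H_y-H_{n-y-1}-\log\frac\beta{1-\beta}\ge\log\frac y{n-y}-\log\frac\beta{1-\beta}\ge0 .$$
Set $\mu=\mathbb E_\beta[g\mid Y\ge k]$, and take $Q=e^\mu W_\beta$ on $y\ge k$. The binomial family has monotone likelihood ratios, so $\mathbb E_p[g\mid Y\ge k]\le\mu$ for $0<p\le\beta$. Thus this replacement does not decrease $\mathbb E_p\log Q$ for any $p\le b$.

The new weight of the tail is $\nu e^\mu$, where $\nu=\Pr_\beta(Y\ge k)$. We have $\nu\ge\frac12$, because an integer mean of a binomial law is a median [21]. Moreover $g\ge-\frac23$, $g(0)\ge k\ge1$ and $\beta^n\le e^{-2}$. So (3) gives
$$\nu\mu\le e^{-2}+\tfrac23(1-\nu).$$
The resulting bound on $\nu e^\mu$ is convex in $\nu$. It is below $1.28$ at both $\nu=\frac12$ and $\nu=1$, and $1.28<1+1/\sqrt{\pi e}$.

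Treat the tail $y\le\lfloor na\rfloor$ symmetrically. The total weight is at most $\ell/\sqrt{2\pi e}+2+4/\sqrt{\pi e}$, and $2+4/\sqrt{\pi e}<\frac72$. ∎

From now on, put $p(x)=p_1$ and $s(x)=s(A)$ for $x>A$. Then $p$ remains concave. Let $\zeta$ be an independent exponential variable with mean one.

### Proof of part (a)

*Inputs in $[t,A]$.* We claim that
$$I(X;Y)-\gamma\mathbb EX\le\log R(\gamma,t).\tag{4}$$
For $\gamma=0$, this is Lemma 4. For $\gamma>0$, let $V=X+\zeta/\gamma$. Given $V=v$, the input lies in $[t,v]$. By Lemma 4, $I(X;Y|V=v)\le\log\phi(v)$, where
$$\phi(v)=c_1+c_2\big(s(v)-s(t)\big)$$
and $(c_1,c_2)$ is either $(1,\frac12)$ or $(\frac72,(2\pi e)^{-1/2})$.

We also have $I(X;Y)\le I(X;V)+I(X;Y|V)$ and $I(X;V)=\mathsf h(V)-\log(e/\gamma)$. Since $\gamma\mathbb EX=\gamma\mathbb EV-1$, Jensen's inequality gives
$$I(X;Y)-\gamma\mathbb EX\le\mathsf h(V)+\mathbb E\log\big(\gamma e^{-\gamma V}\phi(V)\big)\le\log\int_t^\infty\gamma e^{-\gamma v}\phi(v)\,dv .$$
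The integral equals $c_1e^{-\gamma t}+c_2\Lambda(\gamma,t)$, which proves (4).

*Inputs in $[0,t]$.* The receptors are conditionally independent, so $I(X;Y)\le nI(X;Y_1)$. We claim that
$$\sup_{0\le X\le t}\{nI(X;Y_1)-\gamma\mathbb EX\}=\sup_{0<x\le t,\ 0\le\varepsilon\le1}\{nJ(\varepsilon,p(x))-\gamma\varepsilon x\}=G(\gamma,t).\tag{5}$$

The first objective depends only on the means of $p(X)$ and $nh(p(X))+\gamma X$. By Carathéodory's theorem for connected sets, two input points $x_1\le x_2$ suffice. The information is convex in $p(x_1)$ and vanishes at $p(x_1)=p(x_2)$. So moving $x_1$ to $0$ does not decrease it, and does not increase the cost. This proves the first equality.

For the second, fix $x$ and let $\kappa(x)$ be the ratio in the definition of $\kappa$. With $r=p_0+\varepsilon(p(x)-p_0)$, the objective is
$$n\big[h(r)-h(p_0)-\kappa(x)(r-p_0)\big].$$
Its stationary point is $1/(1+e^{\kappa(x)})$, which is at most $p(x)$ by concavity of $h$. The maximum is therefore attained at $r=\max\{p_0,1/(1+e^{\kappa(x)})\}$, where it equals $nD(p_0\|r)$. Taking the supremum over $x$ proves (5).

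*General inputs.* Condition on whether $X>t$, and let $\lambda=\Pr(X>t)$. By (4) and (5),
$$I(X;Y)-\gamma\mathbb EX\le h(\lambda)+(1-\lambda)G(\gamma,t)+\lambda\log R(\gamma,t)\le\log\big(e^{G(\gamma,t)}+R(\gamma,t)\big).$$
Together with (1), (4) and (5), this proves $C\le\Psi$.

Finally, apply (1) to a single receptor and use (5). This shows that $\inf_\gamma\{\gamma\alpha+G(\gamma,A)\}$ is the supremum of $nI(X;Y_1)$ over admissible inputs. The divergence $\mathcal U$ is $n$ times its one-receptor value, so $nI(X;Y_1)\le\mathcal U$. Corollary 1 now gives $\Psi\le\mathcal U^*$. ∎

### Proof of part (b)

Lemma 1 and $F\ge0$ give
$$\Lambda(\gamma,0)\le\sqrt{2\pi e}\,e^{F(\gamma)}+\frac\pi{\sqrt3}\le6e^{F(\gamma)}.\tag{6}$$
Hence $R(\gamma,0)\le\min\{4e^{F(\gamma)},\ e^{F(\gamma)}+4\}$. Taking $\gamma=\gamma^*$ in (2), we get
$$\Psi-C\le\min\{\log4,\ 4e^{-F(\gamma^*)}\}.\tag{7}$$

To compare $F(\gamma^*)$ with $C$, we show that
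$$s(kx)\le2k\,s(x)\qquad(k\ge1,\ x>0).\tag{8}$$
Let $a=p(x)$ and $b=p(kx)$. Concavity gives $b-p_0\le k(a-p_0)$. Write $\operatorname{av}_b$ for the average over $r\in[p_0,b]$. Chebyshev's inequality for oppositely monotone functions gives
$$\operatorname{av}_b\frac1{\sqrt{r(1-r)}}\le\operatorname{av}_b\frac1{\sqrt r}\cdot\operatorname{av}_b\frac1{\sqrt{1-r}}\le\operatorname{av}_a\frac1{\sqrt r}\cdot\frac2{\sqrt{1-p_0}}\le2\operatorname{av}_a\frac1{\sqrt{r(1-r)}} .$$
Since $s(x)=\sqrt n\int_{p_0}^{a}(r(1-r))^{-1/2}dr$, this proves (8).

For $\gamma>0$ we have $\Lambda(\gamma,0)=\mathbb Es(\zeta/\gamma)$. So (8) gives $\Lambda(\gamma/2,0)\le4\Lambda(\gamma,0)$, which also holds for $\gamma=0$. By (4) and (6),
$$e^{F(\gamma^*/2)}\le1+2\Lambda(\gamma^*,0)\le13\,e^{F(\gamma^*)} .$$
Using $\gamma^*/2$ in (1) yields $\gamma^*\alpha\le2\log13$. Hence $e^{F(\gamma^*)}\ge e^C/169$, and (7) completes the proof. ∎

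### Proof of part (c)

Put $L=\log(1/C)$ and $\eta=L^{-1/4}$. By part (b), we may assume that $L$ exceeds a suitable absolute constant. All implied constants below are absolute.

Let $c=F(\gamma^*)\in[0,C]$. Every on–off input with $x\le A$ satisfies
$$I(\varepsilon,x)\le c+\gamma^*\varepsilon x.\tag{9}$$
If $\gamma^*>0$, then (6) gives $s(1/\gamma^*)\le e\Lambda(\gamma^*,0)\le17$. By (8),
$$s(x)\le34(1+\gamma^*x)\qquad(x\ge0).\tag{10}$$
For $\gamma^*=0$, inequality (10) follows directly from (6).

**Claim.** *If $0<x\le A$ and $\gamma^*x\le(1-2\eta)L$, then for all $\varepsilon\in[0,1]$,*
$$nJ(\varepsilon,p(x))\le(1+O(\eta))(c+\gamma^*\varepsilon x).$$

Write $p=p(x)$ and $u=\gamma^*x$, and let $\tau$ be as in Lemma 2. If $\tau\le1/L$, the claim follows from that lemma and (9). So assume $\tau>1/L$.

Pinsker's inequality gives $I(\frac12,x)\ge\tau^2/2$. Then (9) gives $u\ge\tau^2-2C\ge1/(2L^2)$. Put $\varepsilon_1=CL^3$, so that $c/\varepsilon_1\le L^{-3}\le2u/L$. By concavity, $J(\varepsilon,p)/\varepsilon$ is nonincreasing in $\varepsilon$. The claim at $\varepsilon_1$ therefore implies the claim for all larger $\varepsilon$. We may thus assume $0<\varepsilon\le\varepsilon_1$.

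*Case 1: $p\le e^{\sqrt L}p_0$.* For $Y\sim W_p$, let $\xi=\log(W_p(Y)/W_{p_0}(Y))$. Its mean is $\Delta=nD(p\|p_0)\ge2\tau^2\ge2/L^2$.

The log-likelihood ratio $z$ of one receptor is at most $\sqrt L$, and $\mathbb Ee^{-z}\le1$. The elementary inequality $z^2\le(2+z^+)(e^{-z}-1+z)$ therefore gives
$$\operatorname{Var}\xi\le\beta\Delta,\qquad\beta=2+\sqrt L .$$
Let $m=L-6\log L$. By Cauchy–Schwarz,
$$\mathbb E\min\{\xi,m\}\ge\frac{\Delta+m-\sqrt{(\Delta-m)^2+\beta\Delta}}2\ge\Big(1-\frac12\sqrt{\frac\beta m}\Big)\min\{\Delta,m\}.$$
The last step follows by isolating the square root and squaring.

Since $\varepsilon e^m\le L^{-3}$, we obtain, for large $L$,
$$I(\varepsilon,x)\ge-\varepsilon\,\mathbb E\log(e^{-\xi}+\varepsilon)\ge\varepsilon\big(\mathbb E\min\{\xi,m\}-\varepsilon e^m\big)\ge(1-\eta)\,\varepsilon\min\{\Delta,m\}.$$
At $\varepsilon=\varepsilon_1$, this and (9) give
$$(1-\eta)\min\{\Delta,m\}\le u+L^{-3}<(1-\eta)m .$$
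Hence $\Delta<m$. It follows that $nJ(\varepsilon,p)\le\varepsilon\Delta\le I(\varepsilon,x)/(1-\eta)$, and (9) gives the claim.

*Case 2: $p>e^{\sqrt L}p_0$.* Here $s(x)\ge2\sqrt n(\sqrt p-\sqrt{p_0})\ge\sqrt{np}$. So (10) gives $np\le L^3$.

We use a weaker signal more often. Put
$$k=L^{-4},\qquad\varepsilon'=\varepsilon/k<1,\qquad p'=p_0+k(p-p_0).$$
By concavity and continuity, $p'=p(x')$ for some $x'\le kx$. The total variation distance between $W_{p'}$ and $W_{p_0}$ is at most $n(p'-p_0)\le1/L$. Lemma 2 and (9) give
$$nJ(\varepsilon',p')\le\frac{c+u\varepsilon}{1-1/L}.\tag{11}$$

The definition of $J$ gives the identity
$$J(\varepsilon,p)=J(\varepsilon',p')+\varepsilon'J(k,p).$$
A receptor can be simulated by copying the on–off bit with probability $p-p_0$, and otherwise emitting an independent bit. Hence $J(k,p)\le p\,h(k)$, and
$$\varepsilon'J(k,p)\le\varepsilon p(1+4\log L).$$
On the other hand, $r=p_0+\varepsilon(p-p_0)$ is at most $2pe^{-\sqrt L}$. Therefore
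$$J(\varepsilon,p)\ge\varepsilon D(p\|r)\ge\varepsilon p\Big(\log\frac pr-1\Big)\ge\varepsilon p(\sqrt L-2).$$
Thus $J(\varepsilon,p)\le(1+O(\eta))J(\varepsilon',p')$. With (11), this proves the claim.

*Conclusion.* Let $K\ge4$ be an absolute constant for which the claim holds with the factor $1+K\eta$. Choose
$$\gamma=(1+K\eta)\gamma^*,\qquad t=\min\{A,\ (1-2\eta)L/\gamma^*\},$$
with $t=A$ if $\gamma^*=0$. The claim and (5) give $G(\gamma,t)\le(1+K\eta)c$. By (1),
$$\gamma\alpha+G(\gamma,t)\le(1+K\eta)C .$$
This finishes the proof if $t=A$.

If $t<A$, then $\gamma t\ge(1+4\eta)(1-2\eta)L\ge(1+\eta)L$. By (10),
$$\Lambda(\gamma,t)\le e^{-\gamma t}\,\mathbb Es(t+\zeta/\gamma)\le34(2+L)e^{-\gamma t}.$$
Hence $R(\gamma,t)=O(Le^{-L^{3/4}})\,C\le\eta C$. Since $\log(e^G+R)\le G+R$ for $G\ge0$, we conclude that $\Psi\le(1+(K+1)\eta)C$. ∎

## Appendix C: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Put $P=p(X)$. The variable $s(X)$ has a density bounded by $1/\Lambda$, and $\mathsf h(s(X))=\log\Lambda+\gamma\mathbb EX$. Changing variables gives
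$$\mathsf h(P)=\log\Lambda+\gamma\mathbb EX+\frac12\mathbb E\log\frac{P(1-P)}n .$$
For each $y$, the function $p\mapsto(n+1)W_p(y)$ is a probability density. Hence $\mathsf h(P|Y)\le H(Y|P)-\log n$. The Gaussian entropy bound, applied to $Y$ plus an independent uniform variable, gives
$$H(Y|P=p)\le\tfrac12\log\Big(2\pi e\big(np(1-p)+\tfrac1{12}\big)\Big).$$
Combining these,
$$I(X;Y)-\gamma\mathbb EX\ge\log\frac\Lambda{\sqrt{2\pi e}}-\frac12\mathbb E\log\Big(1+\frac1{12nP(1-P)}\Big).$$

Substitute $P=\sin^2(\vartheta/2)$ and use the density bound. The subtracted term is at most
$$\frac{\sqrt n}{2\Lambda}\int_0^\pi\log\Big(1+\frac1{3n\sin^2\vartheta}\Big)d\vartheta=\frac{\pi\sqrt n}\Lambda\operatorname{arsinh}\frac1{\sqrt{3n}}\le\frac\pi{\sqrt3\,\Lambda}.$$
Exponentiating and using $e^{-z}\ge1-z$ proves the lemma. ∎

**Proof of Lemma 2.** Assume $0<\varepsilon<1$, and write $p=p(x)$. The count $Y$ is a sufficient statistic for the $n$ receptor states. Let $\varepsilon_i$ be the posterior probability of "on" given the first $i$ states. The chain rule gives
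$$I(\varepsilon,x)=\sum_{i=0}^{n-1}\mathbb EJ(\varepsilon_i,p).$$
The function $J(\cdot,p)$ is concave and vanishes at $0$ and $1$. Therefore
$$J(\varepsilon_i,p)\ge J(\varepsilon,p)\min\Big\{\frac{\varepsilon_i}\varepsilon,\frac{1-\varepsilon_i}{1-\varepsilon}\Big\}.$$
By Bayes' rule, the expectation of this minimum is one minus the total variation distance between the two conditional laws of the first $i$ states. That distance is at most $\tau$. Summing over $i$ proves the lemma. ∎
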